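# A Tapered BDS Test and the Sharp Sample Size for Distinguishing Lipschitz Chaos from Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDS test was designed to tell deterministic chaos from i.i.d. noise. We determine how much data this takes in the worst case. The alternatives are exponentially mixing systems of dimension at most $d$ and Lipschitz constant $\lambda>1$, observed through a scalar Lipschitz function with bounded density. We prove that the largest dimension detectable from $T$ observations is
$$\sqrt{\log T/\log\lambda}+O(\log\log T),$$
so the required sample size is $\lambda^{d^2+O(d\log d)}$. The limit is attained by a tapered BDS (TBDS) test, whose radii grow geometrically along the delay vector. This test needs no knowledge of $d$ or $\lambda$ and never over-rejects. For the converse, we construct chaotic systems whose output, averaged over a random choice of the system, is nearly i.i.d. in total variation. We also treat arbitrary orbits of $C^s$ systems in the unit cube, with derivative bounds that are a sufficiently large power of $d$ and arbitrary measurement errors of size $\sigma$. Against i.i.d. laws with bounded density, the limit is then $\min\{\sqrt{s\log_\lambda T},\ \log_\lambda(1/\sigma)\}$, up to a logarithmic term.

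**MR Subject Classification:** 62G10, 62M10, 37M10.

**Keywords:** independence, correlation integral, BDS test, chaos, minimax testing.

## §1 Introduction

Whether an irregular series is random or comes from a few deterministic equations is an old question in economics and physics. Grassberger and Procaccia (1983) approached it through the correlation integral. Brock et al. (1996) turned that quantity into the BDS test of the hypothesis $H_0$ that a sequence $\{u_t\}$ is i.i.d. The test became a standard tool in finance; see Hsieh (1991).

Two questions arise when the length $T$ is finite. The first is whether a rejection can be trusted. The BDS test over-rejects, and Luo et al. (2020, 2024) address this by separating overlapping delay vectors from the others and recomputing the null mean and variance. The second question is our subject: which deterministic systems can a test of correct size detect from $T$ observations, and is the correlation integral the right tool?

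Several answers have been proposed for particular algorithms. Smith (1988) asked for $42^d$ observations to estimate a dimension $d$. Eckmann and Ruelle (1992) argued that the Grassberger–Procaccia algorithm cannot report a dimension above $2\log_{10}T$. The closest work is Olbrich and Kantz (1997), who saw that for scalar data the product of dimension and entropy $h$ matters. Their estimate, as given by Bradley and Kantz (2015), is $T\approx10^de^{dh/2}$; see also Cencini et al. (2000). These are scaling arguments about correlation sums. They neither exclude a better method nor guarantee power. Ornstein and Weiss (1991) showed that chaotic and stochastic models can agree at a fixed resolution, which leaves open the sample size needed for precise data.

In this paper we prove matching bounds over all tests. For the classes defined in section 2, the results are as follows.

1. With fewer than $\lambda^{d^2-Cd\log d}$ observations, no test has non-trivial power against all mixing $\lambda$-Lipschitz systems of dimension $d$, even without measurement error.
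2. With $\lambda^{d^2+Cd}$ observations, the TBDS test detects all of them. Its size is at most the nominal level for every i.i.d. law.
3. For systems in the unit cube, the threshold is the same without mixing. Smoothness of order $s$ divides its exponent by $s$. Arbitrary measurement errors leave it unchanged until they reach about $\lambda^{-d}$, and then make detection impossible.

The largest entropy in these classes is about $h=d\log\lambda$. The exponent in 1 and 2 is therefore $dh$, twice the one in the estimate quoted above.

The main difficulty is the lower bound. A direct construction fails once two states come close, which happens after about $\lambda^{d^2/2}$ steps. We pass this point by hiding close returns with a nested family of linear codes. Combining random tables linearly to survive such coincidences is an idea from cryptography and hashing (Bellare et al. (1999), Pagh and Pagh (2008)). Here it has to be carried out within a Lipschitz constraint and with almost no spare dimensions.

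Section 2 gives the notation and recalls the BDS test. Section 3 states the lower bound. Section 4 presents the TBDS test and its optimality. Section 5 treats smoothness and measurement error, and section 6 concludes. The longer proofs are in the appendixes.

## §2 The BDS Test and Its Alternatives

### 2.1 Notation

We use the maximum norm $\|\cdot\|$ on $\mathbb R^d$, and write $I_\epsilon(x)=1\{x<\epsilon\}$ and $\|f\|_L=\sup|f|+\mathrm{Lip}(f)$. Throughout, $\lambda>1$, $A\ge2$, $T\ge8$, $d$ is a positive integer, and
$$D=\sqrt{\log T/\log\lambda}.$$

A *system* consists of a compact metric space $(Z,\rho)$, a map $F:Z\to Z$, an invariant probability measure $\mu$, and a function $\phi:Z\to\mathbb R$. Its output is $u_t=\phi(z_t)$, where $z_0\sim\mu$ and $z_{t+1}=F(z_t)$. The class $\mathcal M(d,\lambda,A)$ consists of the systems satisfying the following conditions.

* **(A1)** For $0<r\le1$, $Z$ is covered by at most $(A/r)^d$ closed balls of radius $r$.
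* **(A2)** $F$ is $\lambda$-Lipschitz and $\phi$ is $A$-Lipschitz.
* **(A3)** Under $\mu$, $\phi$ has a density bounded by $A$.
* **(A4)** With $K=A^d$, $\ |\mathbf{Cov}_\mu(f,g\circ F^n)|\le Ke^{-n/K}\|f\|_L\|g\|_L$ for all Lipschitz $f,g$ and $n\ge1$.

Some condition like (A3) is needed, since a finitely valued function of a chaotic orbit can be exactly i.i.d. Condition (A4) is exponential decay of correlations, with a mixing time that may be exponentially large in $d$.

For an integer $s\ge1$, let $\mathcal C_s(d,\lambda,A)$ be the set of pairs $F:[0,1]^d\to\mathbb R^d$, $\phi:[0,1]^d\to\mathbb R$ with two properties. First, $F$ is $\lambda$-Lipschitz. Second, all partial derivatives of orders $0,\dots,s-1$ of $\phi$ and of the components of $F$ are bounded by $A$ and are $A$-Lipschitz.

### 2.2 The BDS test

Let $T_m=T-m+1$ and
$$\widehat\omega(\epsilon)=\frac1{T(T-1)}\sum_{t\ne t'}I_\epsilon(|u_t-u_{t'}|).$$
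The BDS test compares $\widehat\omega(\epsilon)^m$ with the proportion of pairs of delay vectors $(u_t,\dots,u_{t+m-1})$ that lie within distance $\epsilon$. Following Luo et al. (2020, 2024), we single out the $N_0=\binom{T_m-m+1}2$ pairs that do not overlap. We also give each coordinate its own radius:
$$\widetilde C_{m,T}(\epsilon_0,\dots,\epsilon_{m-1})=\frac1{N_0}\sum_{t=1}^{T_m-m}\ \sum_{t'=t+m}^{T_m}\ \prod_{j=0}^{m-1}I_{\epsilon_j}(|u_{t+j}-u_{t'+j}|).$$

## §3 The Limit of Detection

An invariant measure is *physical* if it describes the time averages of a set of initial states of positive volume.

**Theorem 3.1.** *Fix $\lambda>1$ and an integer $s\ge1$. There is $C=C(\lambda,s)$ such that, whenever*
$$d\ge C\quad\text{and}\quad d\ge\sqrt s\,D+C\log d,$$
*there is a random system with the following properties.*

*(i) Every realization belongs to $\mathcal M(d,\lambda,2)$. Its state space lies in $[0,1]^d$, and $\phi$ is the first coordinate and is uniform on $[0,1]$ under $\mu$. The pair $(F,\phi)$ extends to a member of $\mathcal C_s(d,\lambda,d^C)$.*

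*(ii) If the system is drawn first and $z_0$ is then drawn from $\mu$, the law of $(u_1,\dots,u_T)$ is within $1/d$ of the uniform law on $[0,1]^T$ in total variation.*

*(iii) If $s=1$, then $F$ extends to a $\lambda$-Lipschitz self-map of the cube for which $\mu$ is physical.*

*Consequently, every level $\alpha$ test of $H_0$ has power at most $\alpha+1/d$ against some realization.*

*Proof.* See Appendix A.

**Remark 3.1.** The theorem covers every procedure, including those based on Lyapunov exponents, forecasting or trained classifiers. It allows unlimited computation, exact observations and knowledge of the marginal law.

## §4 The Tapered BDS (TBDS) Test

The test is motivated by a rough count. Two states within distance $\lambda^{-m}$ produce observations within about $\lambda^{j-m}$ of each other $j$ steps later. In dimension $d$, at least a proportion $\lambda^{-md}$ of pairs are this close. For i.i.d. data the same pattern has probability about $\lambda^{-m^2/2}$. The first number is larger when $m>2d$, and such pairs occur once $T^2>\lambda^{2d^2}$.

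For $2\le m\le\log T$ and $0\le j<m$, define
$$\epsilon_{m,j}=T^{-4(m-j)/m^2},\qquad c_{m,T}=\frac{[T(T-1)]^m\,(T-2m)!}{T!}.$$
With the convention $0/0=0$, the TBDS statistic is
$$E_T=\sum_{2\le m\le\log T}\frac1{m(m-1)}\cdot\frac{\widetilde C_{m,T}(\epsilon_{m,0},\dots,\epsilon_{m,m-1})}{c_{m,T}\prod_{j<m}\widehat\omega(\epsilon_{m,j})}.$$
The test rejects $H_0$ when $E_T\ge1/\alpha$. It takes $O(T^2\log^2T)$ operations.

**Theorem 4.1.** *If $\{u_t\}$ is i.i.d., then $\mathbf P(E_T\ge1/\alpha)\le\alpha$.*

*Proof.* Condition on the order statistics. This fixes $\widehat\omega$ and leaves a uniformly random ordering. A summand of $\widetilde C_{m,T}$ involves $2m$ distinct times, so its conditional mean is
$$\frac{(T-2m)!}{T!}\sum_{a_0,b_0,\dots,a_{m-1},b_{m-1}\ \mathrm{distinct}}\ \prod_{j<m}I_{\epsilon_{m,j}}(|u_{a_j}-u_{b_j}|).$$
Requiring only $a_j\ne b_j$ bounds this by $c_{m,T}\prod_j\widehat\omega(\epsilon_{m,j})$. Hence $\mathbf EE_T\le1$, and Markov's inequality applies. ∎

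**Theorem 4.2.** *There is $C=C(\lambda)$ such that, for $\alpha,\beta\in(0,1)$ and*
$$d\le D-C\log\frac A{\alpha\beta},$$
*the TBDS test has power at least $1-\beta$ against every system in $\mathcal M(d,\lambda,A)$.*

*Proof.* See Appendix B.

**Remark 4.1.** The proof uses $m=\lfloor2D\rfloor$, which at the threshold is close to the embedding dimension $2d+1$ of Takens (1981). The sum over $m$ is an average of e-values in the sense of Vovk and Wang (2021), and it removes the need to know $\lambda$.

**Corollary 4.1.** *Fix $\lambda$, $A$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $d^*(T)$ be the largest $d$ for which some level $\alpha$ test of $H_0$ has power at least $1-\beta$ throughout $\mathcal M(d,\lambda,A)$. Then, for a constant $C$ and all large $T$,*
$$\sqrt{\frac{\log T}{\log\lambda}}-C\ \le\ d^*(T)\ \le\ \sqrt{\frac{\log T}{\log\lambda}}+C\log\log T,$$
*and the TBDS test attains the left-hand side.*

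*Proof.* Theorems 4.1 and 4.2 give the first inequality. Theorem 3.1 with $s=1$ gives the second, since $\alpha+1/d<1-\beta$ for large $d$. ∎

## §5 Smoothness, Measurement Error and Arbitrary Orbits

We now drop the invariant measure. Let $0\le\sigma<1$. A *$\sigma$-output* of $\mathcal C_s(d,\lambda,A)$ is a sequence satisfying $|u_t-\phi(z_t)|\le\sigma$, where $(F,\phi)$ belongs to the class and $z_1,\dots,z_T$ is any orbit of $F$ in the cube. Put
$$D_{s,\sigma}=\min\{\sqrt s\,D,\ \log_\lambda(1/\sigma)\}.$$

**Theorem 5.1.** *There is $C=C(\lambda,s)$ with the following properties.*

*(i) If $d\le D_{s,\sigma}-C\log(Ad)$, there is a test that rejects every $\sigma$-output of $\mathcal C_s(d,\lambda,A)$ and has size at most $e^{-T}$ under every i.i.d. law with density at most $A$.*

*(ii) If $d\ge C$, $A\ge d^C$ and $d\ge D_{s,\sigma}+C\log d$, there is a random $\sigma$-output whose law is within $1/d$ of the uniform law on $[0,1]^T$ in total variation.*

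*Proof.* See Appendix C.

**Remark 5.1.** The test in (i) searches through all models and is not meant for computation. Theorem 4.2 shows that, for mixing Lipschitz systems observed exactly, counting pairs does as well as this search.

## §6 Conclusions

For mixing Lipschitz systems, a correlation integral with tapered radii detects determinism in as high a dimension as any test can, up to an additive $O(\log\log T)$. That dimension grows only like $\sqrt{\log T}$.

These are worst-case statements, and a particular system may be much easier to detect. We have not optimized the constants and report no simulations. The TBDS test is conservative, and we make no claim about its power against stochastic alternatives such as GARCH.

Three questions remain open: whether equal radii can attain the threshold, whether a fast test attains it for $s\ge2$, and whether the lower bound for $s\ge2$ holds with physical measures.

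## Appendix A. Proof of Theorem 3.1

We first turn a stream of random symbols into a nearly i.i.d. sequence of real numbers, each digit of which uses only a short window of symbols. We then realize this rule as a dynamical system. Auxiliary letters are local to each subsection.

### A.1 Two lemmas

Fix a prime $q$ and positive integers $H,M$. Split a finite set of integers wherever consecutive elements differ by more than $H$, and call the pieces its *clusters*.

Let $Y_{t,j}$, for $t\ge1$ and $1\le j\le w$, be independent and uniform on $\mathbb F_q$. Given $1\le\ell_j\le H$, put
$$W_t=(Y_{t+v,j}:\ 1\le j\le w,\ 0\le v<\ell_j),\qquad a=\sum_j\ell_j.$$
Call a non-empty set $S$ *bad* if each of its clusters has more than $M$ points and every $t\in S$ has a partner $t'\in S\setminus\{t\}$ with $W_{t'}=W_t$.

**Lemma A.1.** *Let $\nu$ be a positive integer such that*
$$w(a-\nu)\ge4a,\qquad2\nu\le a+Mw-4(M+1),\qquad2H(\nu+3)\le q.\tag{A.1}$$
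*Then $\{1,\dots,q^\nu\}$ contains a bad set with probability at most $4q^{-2}$.*

*Proof.* A *configuration* is a set $S$ together with a map $\iota:S\to S$ without fixed points. It *occurs* if $W_t=W_{\iota t}$ for all $t\in S$. Its graph joins each $t$ to $\iota t$, and also joins points at distance at most $H$.

Consider a connected configuration with $n$ points and $c$ clusters, and let $P$ be the probability that it occurs. We claim that
$$P\le q^{-[ca+(n-c)w]/2}\le q^{-nw/2},\qquad P\le q^{-(c-1)a}.\tag{A.2}$$
The windows of a cluster with $n'$ points contain at least $a+(n'-1)w$ of the variables $Y_{t,j}$, and different clusters use different variables. Each variable used must equal another one, so at most half of them are free. This gives the first bound. For the second, choose partner edges that form a spanning tree on the clusters, and reveal the clusters along the tree. Each new cluster must reproduce a window already revealed, which has probability $q^{-a}$.

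If a bad set exists, a connected component of its graph is also bad. Suppose that this component has more than $\nu+1$ points. Start with two partners and repeatedly add a point adjacent to the current set. If it is adjacent through a partner edge, make that neighbour its partner. Otherwise add its partner too, and pair the two with each other. Each step adds at most two points. It follows that a connected configuration of one of the following types occurs:

* type 1: $n\le\nu+1$, and all clusters have more than $M$ points;
* type 2: $n\in\{\nu+2,\nu+3\}$.

There are at most $\binom{n-1}{c-1}q^{c\nu}H^nn^n$ configurations with given $n$ and $c$. Since $2Hn\le q$, those with $n$ points contribute at most $q^n\max(q^{c\nu}P)$ to the union bound.

For type 1 we have $n-c\ge cM$. Also $w\ge4$ by (A.1). Hence
$$c\nu-\frac{ca+(n-c)w}2+2n\le c\Big[\nu-\frac a2+2-M\Big(\frac w2-2\Big)\Big]\le0.$$
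Type 1 therefore contributes at most $\sum_{n\ge2}q^{-n}\le2q^{-2}$.

For type 2, take the geometric mean of the bounds $q^{-nw/2}$ and $q^{-(c-1)a}$ with weights $1-\nu/a$ and $\nu/a$. By (A.1), this gives $q^{c\nu}P\le q^{\nu-2n}$. Type 2 contributes at most $q^{-2}+q^{-3}$. ∎

**Lemma A.2.** *Let $MH<q$. Suppose that some times in $\{1,\dots,N\}$ are marked, and that any $H$ consecutive times include at least $M$ marked ones. Let $\eta(X)=\sum_{t=1}^N\eta_tX^t$ and $\chi(X)=\sum_{t=1}^N\chi_tX^t$ be polynomials over $\mathbb F_q$ such that*
$$\chi=-(X-1)^M\eta,\qquad\eta_t=0\ \text{ at all marked times}.$$
*Then each cluster of $\{t:\chi_t\ne0\}$ has more than $M$ points.*

*Proof.* Let $t'<t''$ be consecutive points of this set with $t''-t'>H$, and put $\eta_t=0$ for $t\le0$. Since $\chi_t=0$ for $t'<t<t''$, the $M$-th differences of $t\mapsto\eta_t$ vanish on $[t'+1-M,\,t''-1]$. On that interval, $\eta_t$ is thus a polynomial in $t$ over $\mathbb F_q$ of degree below $M$.

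This polynomial vanishes at $M$ marked times in $[t'+1,t'+H]$, and these are distinct modulo $q$. So $\eta_t=0$ on the whole interval, and $\sum_{t\le t'}\chi_tX^t$ is divisible by $(X-1)^M$. Taking differences, the part of $\chi$ on each cluster is divisible by $(X-1)^M$.

On each cluster we therefore have $\sum\chi_tt^v=0$ for $0\le v<M$. A cluster with at most $M$ points has diameter less than $q$, so its points are distinct modulo $q$. The Vandermonde determinant would then force its coefficients to vanish, a contradiction. ∎

### A.2 The generator

Let $d$ be large, and let the positive integers $k,p$ and the prime $q$ satisfy
$$p\ge20,\qquad kp\le d,\qquad d^8\le q\le d^{10}.\tag{A.3}$$
Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. The *symbols*
$$\omega_t=(\xi^1_t,\dots,\xi^p_t,\kappa_t,\zeta_t),\qquad t\ge0,$$
are independent and uniform on $\mathbb F_q^{p+2}$. Let $\bar\kappa_t\in\{1,\dots,p\}$ be the residue of $\kappa_t$ modulo $p$, and write $\Delta\xi_t=\xi_{t+1}-\xi_t$.

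We define rows of digits $y^n_t\in\mathbb F_q$ in pairs, from the middle outwards. For $i=p,p-1,\dots,1$, put $n=2p+1-i$ and $M=ki$, and let
$$y^i_t=\Delta^M\xi^i_t+1\{\bar\kappa_t=i\}\,\zeta_t,\qquad y^n_t=\xi^i_t+G_i(W^i_t),\tag{A.4}$$
where
$$W^i_t=\big(\xi^j_{t+v}:\ j<i,\ 0\le v<kn;\quad y^j_{t+v}:\ i<j<n,\ 0\le v<k(n-j)\big).$$
Set $v_n=kn$ for $n\le2p$ and $v_n=2kp+n-2p$ for $n>2p$. The remaining rows are
$$y^n_t=\kappa_{t+v_n}+G_0(W^0_t,n)\quad(n>2p),\qquad W^0_t=(\xi^j_{t+v}:\ j\le p,\ 0\le v<2kp).$$
The *key* $(G_0,\dots,G_p)$ consists of functions whose values are independent, uniform on $\mathbb F_q$, and independent of the symbols. Finally, put
$$x_t=\sum_{n\ge1}y^n_tq^{-n}.$$
By induction, for a fixed key, $y^n_t$ is a function of $\omega_t,\dots,\omega_{t+v_n}$, and this function does not depend on $t$.

**Lemma A.3.** *(a) For every fixed key, $x_0$ is uniform on $[0,1]$.*

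*(b) Let $\nu=kp(p-10)$ and $T\le q^\nu/2$. With a random key, the law of $(x_1,\dots,x_T)$ is within $1/d$ of the uniform law on $[0,1]^T$ in total variation.*

*Proof.* Let $\mathcal F_i$ be the collection consisting of the sequences $\xi^j$ for $j<i$, the sequence $\kappa$, the variables $\zeta_t1\{\bar\kappa_t<i\}$, and $G_0,\dots,G_{i-1}$.

(a) Fix the key and put $L=k(2p+1)-1$. We show by downward induction on $i$ that the digits
$$y^j_t,\qquad i\le j\le2p+1-i,\quad0\le t\le L-kj,$$
are jointly uniform and independent of $\mathcal F_i$. For $i=p+1$ the family is empty.

For the step from $i+1$ to $i$, condition on the previous family, on $\mathcal F_i$, and on those $\zeta_t$ with $\bar\kappa_t=i$. The sequence $\xi^i$ remains uniform, and $W^i_0,\dots,W^i_{M-1}$ are fixed. The new digits are a translate of
$$(\xi^i_0,\dots,\xi^i_{M-1},\ \Delta^M\xi^i_0,\dots,\Delta^M\xi^i_{L-M}),$$
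which is a bijective function of $(\xi^i_0,\dots,\xi^i_L)$. This completes the induction.

In particular, $y^1_0,\dots,y^{2p}_0$ are jointly uniform. These digits and $W^0_0$ depend only on times up to $2kp$, while each later digit contains its own $\kappa_v$ with $v>2kp$. So all digits of $x_0$ are independent and uniform.

(b) Let $T^{(i)}=T+2kp(i-1)$, which is at most $q^\nu$ for $i\le p+1$, and let
$$\mathcal Y_i=(y^j_t:\ i\le j\le2p+1-i,\ 1\le t\le T^{(i)}).$$
Let $\delta_i$ be the total variation distance between the law of $(\mathcal Y_i,\mathcal F_i)$ and the law obtained by replacing $\mathcal Y_i$ with an independent uniform array. Then $\delta_{p+1}=0$. We claim that
$$\delta_i\le\delta_{i+1}+5q^{-2}.\tag{A.5}$$

The pair $(\mathcal Y_i,\mathcal F_i)$ is a function of $(\mathcal Y_{i+1},\mathcal F_{i+1})$. At a cost of $\delta_{i+1}$, we may therefore assume that $\mathcal Y_{i+1}$ is uniform and independent of $\mathcal F_{i+1}$. The $W^i_t$ are then windows of the kind considered in Lemma A.1. Direct counting gives $w=n-2\ge p-1$ and
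$$a=k\Big[(i-1)n+\binom{n-i}2\Big]=k\big[p^2-1+(p-i)(p-i-1)\big],$$
$$a+Mw=k(2p^2-p-1).$$
In particular, $k(p^2-1)\le a\le2kp^2$.

Take $H=d^5$. The three conditions in (A.1) hold because
$$w(a-\nu)\ge k(p-1)(10p-1)\ge8kp^2,$$
$$a+Mw-2\nu=k(19p-1)\ge4(M+1),\qquad2d^5(d^2+3)\le q.$$
Thus, except with probability $4q^{-2}$, there is no bad set in $\{1,\dots,T^{(i)}\}$.

Mark the times with $\bar\kappa_t=i$. Each time is marked independently with probability at least $1/(2d)$. The probability that some $d^4$ consecutive times up to $T^{(i)}$ contain no mark is at most $q^\nu e^{-d^3/2}\le q^{-2}$. Outside this event Lemma A.2 applies, since $M\le d$.

Now condition on $(\mathcal Y_{i+1},\mathcal F_i)$, outside the two exceptional events. The windows and marks are then fixed. The two rows in (A.4), for $t\le T^{(i)}$, are linear functions of $\xi^i$, the marked $\zeta_t$, and the values of $G_i$. All of these are still independent and uniform. The two rows are therefore jointly uniform unless some non-zero combination
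$$\sum_t(\eta_ty^i_t+\chi_ty^n_t)$$
vanishes identically. Suppose that one does.

* The coefficients of $\xi^i$ give $\chi=-(X-1)^M\eta$. In particular, $\chi\ne0$.
* The coefficients of $\zeta$ give $\eta_t=0$ at marked times.
* The coefficients of $G_i$ show that the $\chi_t$ sum to zero over each class of equal windows.

By the last fact, every point in the support of $\chi$ has a partner in that support. By the first two and Lemma A.2, every cluster of the support has more than $M$ points. The support is thus a bad set, a contradiction. This proves (A.5).

It remains to treat the rows $n>2p$. For $t<t'$, revealing the symbols in time order shows that $\mathbf P(W^0_t=W^0_{t'})=q^{-2kp^2}$, even if the windows overlap. Given everything except $G_0$, these rows are jointly uniform whenever $W^0_1,\dots,W^0_T$ are distinct. The total distance is at most $5pq^{-2}+T^2q^{-2kp^2}\le1/d$. ∎

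### A.3 Realization as a dynamical system

**Parameters.** Let $k$ be the least integer with $\lambda^{sk}\ge d^9$, and put
$$b=sk=O(\log d),\qquad p=\lfloor d/b\rfloor-5s-2.$$
By Ingham (1937), the interval $[x-x^{3/4},x]$ contains a prime for all large $x$. We can therefore choose a prime $q$ with
$$(1-d^{-2})\lambda^b\le q\le\lambda^b-1.$$
Put $Q=q+1$ and $\Lambda=Q^{1/b}\le\lambda$. For large $d$, (A.3) holds and
$$s\log_\lambda(q^\nu/2)\ge b^2p(p-10)-O(1)\ge b^2(p-6)^2\ge\big(d-(5s+9)b\big)^2.$$
So the hypothesis of Theorem 3.1 implies $T\le q^\nu/2$ if $C$ is large.

**An interval map.** For $c\in\{q,Q\}$, place $q$ equally spaced closed intervals of length $1/c$ in $[0,1]$, the first starting at $0$ and the last ending at $1$. Let $f_c$ map each of them affinely onto $[0,1]$, alternately increasing and decreasing, and let $f_c$ be constant on any gaps. Then $f_c$ is $c$-Lipschitz.

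Let $\pi_c(\gamma)$ be the point with itinerary $\gamma=(\gamma_0,\gamma_1,\dots)$, and define
$$\pi=\theta\pi_q+(1-\theta)\pi_Q,\qquad\theta=\begin{cases}1-1/Q,&s=1,\\0,&s\ge2.\end{cases}$$
The maps $\pi_q$ and $\pi_Q$ are monotone for the same ordering of itineraries, so their increments have the same sign. The shift therefore induces a $Q$-Lipschitz map $f$ on the range of $\pi$. If $\gamma$ and $\gamma'$ first differ at index $h$, then
$$Q^{-h-3}\le|\pi(\gamma)-\pi(\gamma')|\le q^{-h}.\tag{A.6}$$

For $s=1$, extend $f$ linearly across the gaps. The images of the cylinders of length $h$ span disjoint intervals of length $\theta q^{-h}+(1-\theta)Q^{-h}$. Passing to the limit in their subdivisions shows that each image has Lebesgue measure $\theta q^{-h}$. Thus $\pi$ carries the uniform law to normalized Lebesgue measure on a Cantor set of positive length, as in Bowen (1975).

For $s\ge2$, extend $f$ by the affine branches of $f_Q$, joined smoothly and symmetrically across the gaps. The gaps have length at least $Q^{-2}$, so we can arrange that $|f'|\le Q$ and that all derivatives up to order $s$ are $O(Q^{2s})$.

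**The shift.** To each of the $p+2$ component sequences $\gamma$ of $\omega$, assign the $b$ coordinates
$$e_j=\Lambda^{-j}\pi(\gamma_j,\gamma_{j+b},\gamma_{j+2b},\dots),\qquad0\le j<b.$$
This defines a point $\Pi\omega\in[0,1]^{b(p+2)}$. Let $\vartheta$ be the time shift. Then $\Pi\vartheta=F_0\Pi$, where $F_0$ acts on each group of coordinates by
$$(e_0,\dots,e_{b-1})\mapsto(\Lambda e_1,\dots,\Lambda e_{b-1},\ \Lambda^{1-b}f(e_0)).$$
The map $F_0$ is $\Lambda$-Lipschitz. By (A.6), if $\omega$ and $\omega'$ first differ at time $v$, then
$$Q^{-3}\Lambda^{-v}\le\|\Pi\omega-\Pi\omega'\|\le q^{-v/b}.\tag{A.7}$$

**The output.** Fix a key. The digit $y^n_0$ is constant on each cylinder determined by $\omega_0,\dots,\omega_{v_n}$. The images of these cylinders lie in boxes at mutual distance at least $Q^{-3}\Lambda^{-v_n}$. Using products of one-dimensional cut-off functions around these boxes, with disjoint supports, extend $y^n_0$ to a smooth function. Its partial derivatives up to order $s$ are $O(Q^{3s+1}\Lambda^{sv_n})$.

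Since $\Lambda^{sk}=Q$ and $\Lambda^s\le q/2$,
$$\sum_nq^{-n}\Lambda^{sv_n}\le(Q/q)^{2p}(2p+1)=O(d).$$
Summing the extensions with weights $q^{-n}$ gives a $C^s$ function $\Psi$ with $x_t=\Psi(\Pi\vartheta^t\omega)$. Its partial derivatives up to order $s$ are $O(dQ^{3s+1})$. In particular, $\mathrm{Lip}(\Psi)\le Q^{5s}$ for large $d$.

We remove this large constant with $J=5sb$ further coordinates. Define
$$z(\omega)=(x_0,\ \Lambda^{-1}x_1,\ \dots,\ \Lambda^{1-J}x_{J-1},\ \Pi\vartheta^J\omega),$$
$$F(\tau_0,\dots,\tau_{J-1},e)=(\Lambda\tau_1,\ \dots,\ \Lambda\tau_{J-1},\ \Lambda^{1-J}\Psi(e),\ F_0e).$$
There are $b(p+2+5s)\le d$ coordinates. Add coordinates that are sent to zero to make the total $d$. Then $F(z(\omega))=z(\vartheta\omega)$, and $F$ is $\Lambda$-Lipschitz because $\Lambda^J=Q^{5s}$. Let $Z$ be the range of $z$, let $\mu$ be the law of $z(\omega)$, and let $\phi$ be the first coordinate.

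**Verification.** The output of this system is $x_t$, so Lemma A.3 gives (ii) and (A3). Conditions (A1) and (A2) hold with $A=2$. The derivative bounds above give membership of $\mathcal C_s(d,\lambda,d^C)$.

By (A.7), changing the symbols at times $n$ and later moves $z(\omega)$ by at most $Q^{10s}q^{-n/b}$. On the other hand, $z(\vartheta^n\omega)$ depends only on those symbols. Hence
$$|\mathbf{Cov}_\mu(g_1,g_2\circ F^n)|\le2Q^{10s}\lambda^{-n/2}\|g_1\|_L\|g_2\|_L.$$
This gives (A4) with $K=2^d$ for large $d$, and proves (i).

For (iii), clip each component of $F$ to $[0,1]$. This does not increase the Lipschitz constant or change $F$ on $Z$. The map $F^J$ sends every point with $e=\Pi\omega$ to $z(\omega)$. These points form a set of positive volume, and $F^J$ carries normalized volume on that set to $\mu$. Since $\mu$ is ergodic, it is physical.

Finally, by (ii), the power of a level $\alpha$ test averaged over the key is at most $\alpha+1/d$. The same bound therefore holds for some key. ∎

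## Appendix B. Proof of Theorem 4.2

Put $g(r,\delta)=K\log\big(9K(A/r)^{2d+2}/\delta\big)$.

**Lemma B.1.** *For $0<r\le1$ there is a partition of unity $\psi_1,\dots,\psi_N$ on $Z$, with $N\le(A/r)^d$ and supports of diameter at most $4r$, such that*
$$\sum_{c,c'}|\mathbf{Cov}_\mu(\psi_c,\psi_{c'}\circ F^n)|\le\delta\qquad\text{for }n\ge g(r,\delta).$$
*For such $n$, the orbit can be coupled with independent $z,z'\sim\mu$ so that $\rho(z_0,z)\le4r$ and $\rho(z_n,z')\le4r$ with probability at least $1-\delta$.*

*Proof.* Let $o_1,\dots,o_N$ be the centres given by (A1). Put
$$h_c=\max_{c'\le c}\ \min\{1,(2-\rho(\cdot,o_{c'})/r)_+\},\qquad h_0=0,\qquad\psi_c=h_c-h_{c-1}.$$
The $\psi_c$ are non-negative, sum to one, and satisfy $\|\psi_c\|_L\le3/r$. Each is supported within $2r$ of $o_c$. So (A4) gives the covariance bound.

Given the orbit, draw two labels independently with probabilities $\psi_c(z_0)$ and $\psi_{c'}(z_n)$. Their joint law is within $\delta$ of the product of its marginals. Couple them with independent labels, and draw $z,z'$ from the normalized measures $\psi_c\,d\mu$ belonging to those independent labels. ∎

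Let $B=A/(\alpha\beta)$, so that $D\ge d+C\log B$. Call a quantity *moderate* if it is at most $B^{c_0D}$, where $c_0$ depends only on $\lambda$ and not on $C$. The quantities $K$, $D$ and $\log T$ are moderate, and so is a product of boundedly many moderate quantities. Since $T=\lambda^{D^2}$, any given moderate quantity is below $\sqrt T$ when $C$ is large.

Take $m=\lfloor2D\rfloor$ and write $\epsilon_j=\epsilon_{m,j}$. For large $C$ we have $8\le m\le\log T$, $\ c_{m,T}\le(1-2m^2/T)^{-1}\le2$, and
$$\epsilon_j\ge\lambda^j\epsilon_0,\qquad\epsilon_0=T^{-4/m}\ge T^{-1/2},\qquad\prod_j\epsilon_j\le T^{-2}.$$
Apply Lemma B.1 with $r=\epsilon_0/(13A)$. Since $T^{2/m}\ge\lambda^D$ and $m-2d\ge C\log B$,
$$\frac{T^2}N\ge\frac{T^{2(m-2d)/m}}{(13A^2)^d}\ge\frac{B^{CD\log\lambda}}{(13A^2)^d}.\tag{B.1}$$
Thus $T^2/N$ exceeds any given moderate quantity when $C$ is large. In particular, $N\le T^2$. The integer $g=\lceil g(r,T^{-6})\rceil$ is moderate.

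**Step 1: the denominator.** Apply the coupling to pairs of times at least $g$ apart, and use (A2) and (A3). This gives
$$\mathbf E\,\widehat\omega(\epsilon_j)\le\frac{2g}{T-1}+T^{-6}+2A(\epsilon_j+8Ar)\le5A\epsilon_j.$$
By Markov's inequality, the average over $j$ of $\widehat\omega(\epsilon_j)/\epsilon_j$ is at most $10A/\beta$ with probability at least $1-\beta/2$. On that event, the inequality of arithmetic and geometric means gives $\prod_j\widehat\omega(\epsilon_j)\le(10A/\beta)^mT^{-2}$.

Let $V=N_0\widetilde C_{m,T}(\epsilon_0,\dots,\epsilon_{m-1})$. Since $c_{m,T}N_0\le T^2$, the test rejects on this event whenever
$$V\ge\alpha^{-1}m^2(10A/\beta)^m.\tag{B.2}$$
The right-hand side is moderate.

**Step 2: close pairs on two independent orbits.** Put
$$g'=g\big[K(2d+2)\log\lambda+4\big]+2m,\qquad n=\lfloor T/g'\rfloor.$$
The quantity $g'$ is moderate. For independent $z,z'\sim\mu$, define
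$$U_c=\sum_{i=1}^n\psi_c(F^{ig}z),\qquad U'_c=\sum_{i=1}^n\psi_c(F^{ig}z').$$
Write $p_c=\int\psi_c\,d\mu$ and $p_{cc'}=\int\psi_c\psi_{c'}\,d\mu$. Keep only the indices with $p_c\ge1/(2N)$. Their total mass $P$ is at least $1/2$.

For these indices, $T^{-6}\le p_cp_{c'}/T$. Lemma B.1 therefore gives
$$\mathbf EU_cU_{c'}\le np_{cc'}+n(n-1)(1+1/T)p_cp_{c'}\le np_{cc'}+n^2p_cp_{c'}.$$
The sum $S=\sum_cU_cU'_c/p_c$ has mean $n^2P$, and
$$\mathbf ES^2=\sum_{c,c'}\frac{(\mathbf EU_cU_{c'})^2}{p_cp_{c'}}\le n^4P^2+2n^3+n^2N.$$
Here we used $p_{cc'}\le p_{c'}$ and $\sum_{c'}p_{cc'}\le p_c$. By Chebyshev's inequality and (B.1),
$$\mathbf P(S<n^2/4)\le32/n+16N/n^2\le\beta/4.$$

A pair $(i,i')$ contributes at most $2N$ to $S$. It contributes nothing unless $\rho(F^{ig}z,F^{i'g}z')\le4r$. So, with probability at least $1-\beta/4$, at least $n^2/(8N)$ pairs are this close.

**Step 3: transfer to one orbit.** Let $r'=r\lambda^{-ng}$ and $G=\lceil g(r',T^{-6})\rceil+ng+m$. Since
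$$g(r',T^{-6})=g(r,T^{-6})+K(2d+2)\,ng\log\lambda,$$
we have $G+ng+m\le ng'\le T$.

By Lemma B.1, except with probability $T^{-6}\le\beta/4$, the states $z_0$ and $z_G$ lie within $4r'$ of independent $z,z'\sim\mu$. Each then stays within $4r$ of its companion orbit for $ng$ steps. Every close pair from Step 2 gives times $t=ig$ and $t'=G+i'g$ such that $t+m\le t'\le T_m$ and $\rho(z_t,z_{t'})\le12r$. For these times,
$$|u_{t+j}-u_{t'+j}|\le12Ar\lambda^j<\epsilon_j,\qquad0\le j<m.$$

Hence $V\ge n^2/(8N)\ge T^2/(32g'^2N)$. By (B.1), this implies (B.2) when $C$ is large. The exceptional probabilities add up to at most $\beta$. ∎

## Appendix C. Proof of Theorem 5.1

**(i)** We cover all outputs by a small number of boxes. Let $k$ be the least integer with $Q:=\lambda^k\ge3d$, and put
$$L=\lceil3e^3A^2Q\lambda^d\rceil,\qquad\delta=\frac1{kQL},\qquad L'=\lceil d(4A/\delta)^{1/s}\rceil.$$
Then $\log_\lambda L\le d+O(\log(Ad))$ and $\log_\lambda L'\le d/s+O(\log(Ad))$. For large $C$, the hypothesis gives $\sigma\le1/L$.

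First we divide the class into parts, following Kolmogorov and Tikhomirov (1959). Cut the cube into cells of side $1/L'$. At one corner of each cell, round every partial derivative of order below $s$, of $\phi$ and of each component of $F$, to a grid of mesh $\delta/(2(2d)^s)$. Put pairs with the same rounded values into the same part.

Each function has at most $(2d)^s$ such derivatives, and its Taylor remainder on a cell is at most $A(d/L')^s\le\delta/4$. Two pairs in the same part therefore differ uniformly by at most $\delta$. The number $R$ of parts satisfies
$$\log R\le(d+1)(2d)^sL'^{\,d}\log\big(5A(2d)^s/\delta\big).$$
For large $C$, the hypothesis now gives
$$\log(RL^d)\le\lambda^{d^2/s+O(d\log(Ad))}\le T.\tag{C.1}$$

Next, partition the cube into cells of side $1/L$. Fix a part and a cell. Consider all orbit pieces in the cube that start in this cell and belong to a map in this part. After $j\le k$ steps, any two of them are within
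$$\lambda^j(1/L+j\delta)\le(Q+1)/L.$$
Their positions after $k$ steps therefore lie in at most $(Q+3)^d$ cells. For each $j<k$, their possible observations lie in one interval of length at most
$$A(Q+1)/L+\delta+2\sigma\le3AQ/L.$$

The part and the cells of $z_1,z_{1+k},z_{1+2k},\dots$ thus determine a box in $\mathbb R^T$, with sides $3AQ/L$, that contains the output. The number of boxes is at most
$$RL^d(Q+3)^{dT/k}\le RL^d(e\lambda^d)^T.$$
Reject $H_0$ when the data lie in one of them. Every $\sigma$-output is rejected. Under an i.i.d. law with density at most $A$, the rejection probability is at most
$$RL^d\big(3eA^2Q\lambda^d/L\big)^T\le RL^de^{-2T}\le e^{-T},$$
by (C.1).

**(ii)** If $D_{s,\sigma}=\sqrt s\,D$, apply Theorem 3.1. Otherwise, use the parameters of section A.3 with the simpler digits
$$y^n_t=\xi^n_t\quad(n\le p),\qquad y^n_t=\kappa_{t+n-p}\quad(n>p).$$
Each $y^n_t$ depends only on $\omega_t,\dots,\omega_{t+v_n}$. So section A.3 realizes $x_t=\sum_ny^n_tq^{-n}$ by a member of $\mathcal C_s(d,\lambda,d^C)$.

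Let $U_t$ be independent uniform variables on $[0,1]$, independent of the symbols. Then
$$u_t=\sum_{n\le p}\xi^n_tq^{-n}+q^{-p}U_t$$
is exactly i.i.d. uniform. Moreover, $|u_t-x_t|\le q^{-p}\le\lambda^{-d+O(\log d)}\le\sigma$. ∎
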